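\documentclass[twocolumn,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A SPANNING TREE PROOF OF THE EFFICIENCY BOUND\\
FOR SYNCHRONOUS RELAXATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synchronous relaxation is an optimistic parallel version of the
$n$-fold way algorithm for Ising spin systems.
Lubachevsky and Weiss announced that on $N$ processing elements (PEs)
its mean rate of correct events is at least of order $N/\log N$.
We give a short, self-contained proof for runs of at least one step.
Like them, we assume flip rates bounded above and below,
balanced blocks with boundedly many neighbors,
$O(\log N)$ delays, and steps containing of order $\log N$ events per PE.
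A step may instead contain of order $\log N$ \emph{boundary} events per PE,
provided the lattice is square and each class lists its boundary atoms first.
The proof turns a long run of iterations into a tree of correct events,
and bounds the total weight of such trees by a geometric series.
\end{abstract}

\section{Introduction}
The Ising model \cite{I25} describes a magnet as a lattice of atoms
whose spins interact with their nearest neighbors.
Its dynamics can be simulated by the method of Metropolis et al.\
\cite{MRRTT53}, which proposes flips and rejects many of them,
or by the $n$-\emph{fold way} \cite{BKL75}, which rejects none.
The conservative parallel scheme of \cite{L88} brings rejections back
along the borders between PEs.

Lubachevsky and Weiss \cite{LW} avoided them by
\emph{synchronous relaxation}.
Each PE simulates a time segment from a guess about its neighbors,
and the segment is recomputed until the guesses agree with the results.
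Their main theorem \cite[Theorem 3]{LW} says that the efficiency
on $N$ PEs is at least of order $1/\log N$.
It rests on two estimates, one for the work in an iteration
and one for the number of iterations.
The proofs of both are deferred to a manuscript in preparation.
We have found neither that manuscript nor another proof in print.

Here we prove the theorem, keeping the division into two estimates.
The first is a Poisson tail bound.
For the second, we trace an error back to a chain of correct events,
take a minimum spanning tree of the chain, and compute one expectation.
The distribution of the erroneous histories is never needed.

We use the assumptions of \cite{LW} on rates, blocks and machine.
The theorem is derived there for steps with of order $\log N$
events per PE, and for such steps we allow any block size
and any order of the class lists.
That paper also proposes steps with of order $\log N$ boundary events per PE.
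The two choices differ when most atoms are interior.
We then cover the second on a square lattice,
for a particular order within each class,
a detail which \cite{LW} leaves open.
The efficiency bound is for runs of at least one step.
The running time inequality displayed in \cite{LW} needs some such
restriction, as well as a factor for the block size;
Section~\ref{s:eff} shows why.

Synchronous relaxation was introduced in \cite{EGLW93},
where it is studied by experiments and analytic approximations.
Its iteration counts in kinetic Monte Carlo were measured in \cite{SA04}.
The closest rigorous work known to us is that of
Feng, Hayes and Yin \cite{FHY21} and Liu and Yin \cite{LY22};
the latter also iterate to a fixed point while reusing random numbers.
We borrow the idea of tracing dependencies backward.
In those papers the update times are fixed in advance,
so one can count time-ordered paths of distinct updates.
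In the $n$-fold way the flip times move between iterations,
and an error may return to the same event many times.
The spanning tree is what handles these returns.
Our other tools are familiar: internal clocks as in \cite{A07},
Bor\r{u}vka's observation on shortest edges \cite{B26},
and a sum over witness trees in the spirit of \cite{MT10}.

\section{The Ising model}
Atoms with spins $\pm1$ occupy a rectangular lattice $G$
with periodic boundary conditions.
Atom $v$ flips at rate $\lambda p(v)$, where
$p=\min\{1,\theta\}$ \cite{MRRTT53} or
$p=\theta/(1+\theta)$ (Glauber's rule \cite{G63}).
Here $\theta=\exp(-\Delta E/k_BT_{\rm abs})$,
and $\Delta E$ is the change the flip would cause in the
nearest neighbor energy.
Thus $p(v)$ depends only on the spin of $v$ and on how many of its
four neighbors are up.
At positive temperature, $p_{\min}\le p\le1$ for some $p_{\min}>0$.

\section{The $n$-fold way algorithm}
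The atoms being simulated are sorted into ten classes,
by their spin and their number of up neighbors.
Class $c$ has $N_c$ atoms, each with $p=p_c$. Put
\begin{equation}
\Lambda=\lambda\sum_{c}N_cp_c,\qquad
W(c)=\frac{\lambda}{\Lambda}\sum_{j\le c}N_jp_j .
\end{equation}
The algorithm reads a \emph{stream} of entries
$(S_1,V_1)$, $(S_2,V_2),\ldots$, where
$S_k=-\log U_1-\dots-\log U_k$
and all the $U_k$ and $V_k$ are independent and uniform on $(0,1)$.
The $S_k$ form a Poisson process of rate one.

The $k$th flip occurs when the \emph{clock}
\begin{equation}
A(t)=\int_0^t\Lambda(u)\,du
\end{equation}
reaches $S_k$.
To select the atom, each interval $(W(c-1),W(c)]$ is cut into $N_c$
equal parts, assigned to the atoms of class $c$ in their listed order.
The atom whose part contains $V_k$ flips.
The lists may be maintained by any deterministic rule
that uses $O(1)$ operations per flip.

\section{Synchronous relaxation for Ising simulation}
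Split $G$ into blocks $G_1,\ldots,G_N$, $N\ge2$.
Each block has its own PE and its own independent stream.
A \emph{boundary} atom is one adjacent to another block,
and two distinct PEs are \emph{neighbors} if their blocks are adjacent.
Let $m$, $b$ and $D$ be the largest numbers of atoms,
boundary atoms and neighbors of a PE. With
\[
\beta=\lambda m,\qquad \rho=\frac{m}{p_{\min}\min_i|G_i|}\ge1,
\]
the speed of the clock of PE $i$ satisfies, in every state,
\begin{equation}\label{speed}
\beta/\rho\le\Lambda_i\le\beta .
\end{equation}

Simulated time advances in \emph{steps} of length $T$,
called $T_{\max}$ in \cite{LW}.
We measure times and clocks from the start of the step.
The \emph{output} of a PE is the list of its boundary flips,
with their times. One step runs as follows.

\medskip\noindent
\fbox{\begin{minipage}{0.93\columnwidth}
Let all outputs of iteration $0$ be empty.

\smallskip
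DO (iteration $k=1,2,\ldots$)
\begin{enumerate}
\item Restore the spins, lists and stream position
held at the start of the step.
\item Run the $n$-fold way on $(0,T]$, taking as input
the neighbors' outputs of iteration $k-1$.
\item Synchronize, exchange and compare outputs, and synchronize again.
\end{enumerate}
UNTIL no output has changed.

\smallskip
Commit the last history.
\end{minipage}}

\medskip
For the analysis we imagine that the iterations go on forever.
A flip is selected from the state just before it occurs.
Hence each run is \emph{causal}: its clock and its flips
up to and including time $t$ depend only on its input before $t$.

\medskip\noindent
{\bf The true history.}
Run all the blocks together in time order, on the same streams,
each seeing the flips of the others as they occur.
Continue past time $T$.
We call this the \emph{true} history and its flips \emph{true events}.
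Given the true history up to any time, the unused parts of the streams,
measured from the current clock readings, are again independent streams,
by the memoryless property.
So the true events of PE $i$ have conditional intensity $\Lambda_i(t)$,
and each has a fresh uniform $V$.
Atom $v$ therefore flips at rate $\lambda p(v)$, as it should.
For the same reason it suffices to analyze one step
from an arbitrary initial state.
True events almost surely have distinct times,
and we identify them with their times.

The compensation formula for point processes \cite{B81} says that
\[
\E\sum_x H(x,V_x)=\E\int_0^\infty\!\!\int_0^1 H(t,u)\Lambda_i(t)\,du\,dt ,
\]
where $x$ runs over the true events of PE $i$,
and $H(t,u)\ge0$ is predictable, that is,
determined by the true history before $t$.
Consequently, for any PEs $i_1,\ldots,i_r$ and any function $\psi\ge0$,
\begin{equation}\label{moment}
\E\sum\psi(x_1,\ldots,x_r)\le\mu^r\int_{(0,\infty)^r}\psi
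\end{equation}
holds with $\mu=\beta$.
Here the sum is over \emph{distinct} true events,
$x_j$ belonging to PE $i_j$.
To see this, fix the time order of the $r$ events,
apply the formula to the latest, bound its intensity by $\beta$,
and repeat. Then add over the orders.

\section{Counting the iterations}\label{s:count}
An example shows the difficulty.
Two adjacent atoms, each alone on its PE, would flip at times
$1$ and $1+\delta$ if they ignored each other.
Suppose a flip of either doubles the rate of the other,
and some iteration wrongly flips the first at time $u<1$.
The next iteration flips the second at $(u+1+\delta)/2$,
the next flips the first halfway from there to $1$, and so on.
For small $\delta$ the error bounces about $\log_2(1/\delta)$ times
before passing time $1$.
So two true events can account for many iterations.
We shall show that this happens only when events are very close in time.

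\medskip\noindent
{\bf From errors to chains.}
A \emph{chain} of length $h\ge1$ consists of times
$0=t_0<t_1<\dots<t_h\le T$ and true events $x_1,\ldots,x_h$,
consecutive ones belonging to neighboring PEs, such that
\begin{equation}\label{chain}
t_{k-1}<x_k\le t_{k-1}+d_k,\quad d_k=\rho\,(t_k-t_{k-1}).
\end{equation}
The events need not be in time order.
They may repeat, but not consecutively.

\begin{lemma}\label{l:chain}
If the output of PE $i$ at iteration $h-1$ first differs from its
true output at time $t\le T$, then there is a chain of length $h$
with $t_h=t$ and with $x_h$ belonging to PE $i$.
\end{lemma}
\begin{proof}
If $h=1$ the output is empty, so $t$ is a true boundary flip.
Take $x_1=t_1=t$.

If $h>1$, let $s$ be the earliest time at which the output of
a neighbor at iteration $h-2$ is wrong.
By causality $s$ exists and $s<t$.
Also, the run of PE $i$ has the same flips as its true run through time $s$,
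and the same clock reading $A(s)$.
At time $t$ one of the two runs flips a boundary atom.
By \eqref{speed}, the entry $(S,V)$ it uses satisfies
\[
A(s)<S\le A(s)+\beta(t-s).
\]
The true clock has speed at least $\beta/\rho$,
so it reaches $S$ at a time $x\in(s,s+\rho(t-s)]$.
This $x$ is a true event of PE $i$.
Append $t$ and $x$ to the chain that induction gives for the neighbor.
\end{proof}

\noindent
{\bf From chains to trees.}
For the next two lemmas, choose the unit of time so that $\mu=1/(48D)$.
A \emph{tree} has as vertices the origin $0$ and a finite nonempty set
of true events.
The origin has exactly one edge,
and every other edge joins events of neighboring PEs.
The \emph{length} of an edge is the time between its ends.
The \emph{weight} of a tree is the product, over its edge lengths $y$, of
\[
\phi(y)=e^{-y}\max\{1,y^{-1/2}\}.
\]
Let $Z$ be the total weight of all trees.
We write $\log^+u=\max\{0,\log u\}$.

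\begin{lemma}\label{l:tree}
The length $h$ of any chain is at most $16\rho^3T+4\rho\log Z$.
\end{lemma}
\begin{proof}
Put $x_0=d_0=0$ and join $x_{k-1}$ to $x_k$ for $1\le k\le h$.
This gives a connected graph on the origin and the distinct events
of the chain. By \eqref{chain} and $\rho\ge1$,
\begin{equation}\label{edge}
|x_k-x_{k-1}|\le d_{k-1}+d_k .
\end{equation}
These bounds add up to at most $2\rho T$.

Suppose the chain visits the event $x$ exactly $\nu=\nu(x)$ times,
first at index $j$.
Let $\ell=\ell(x)$ be the length of the shortest edge at $x$.
We claim that
\begin{equation}\label{short}
\ell\le\rho\,e^{-(\nu-1)/\rho}\,(d_{j-1}+d_j).
\end{equation}
For $\nu=1$ this follows from \eqref{edge}, so let $\nu\ge2$.
Follow the gap $x-t_k$ as $k$ increases.
It is at most $d_j$ when $k=j-1$, it decreases,
and it is positive before the last visit.
A visit $x_k=x$ multiplies it by at most $1-1/\rho\le e^{-1/\rho}$,
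because $t_k-t_{k-1}\ge(x-t_{k-1})/\rho$ by \eqref{chain}.
Now let $k+1$ be the index of the last visit.
Since $x_k\ne x$, the other visits have indices at most $k-1$, so
\[
x-t_{k-1}\le e^{-(\nu-1)/\rho}d_j .
\]
Moreover $t_k<x$, so $d_k<\rho(x-t_{k-1})$.
Hence the adjacent vertices $x_k$ and $x$ both lie in the interval
of length $\rho(x-t_{k-1})$ that starts at $t_{k-1}$.
This proves \eqref{short}.

Different events have different $j$, so \eqref{short} gives
$\sum_x\ell e^{\nu/\rho}\le e\rho\cdot2\rho T\le6\rho^2T$.
Since $\log u\le u$, we have
$\nu/\rho\le\ell e^{\nu/\rho}+\log^+(1/\ell)$.
Summing over $x$ gives
\begin{equation}\label{visits}
h/\rho\le6\rho^2T+\sum_x\log^+\frac1{\ell(x)} .
\end{equation}

Take a spanning tree of the graph with least total length.
It has an edge of length $\ell(x)$ at each event $x$.
Otherwise we could shorten it by inserting such an edge and deleting
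the other edge at $x$ on the resulting cycle.
Each edge has two ends, so by \eqref{visits} the weight $w$ of this tree
satisfies
\begin{align*}
\log w&=\tfrac12\sum_y\log^+(1/y)-\sum_y y\\
&\ge\tfrac14\,(h/\rho-6\rho^2T)-2\rho T\\
&\ge h/(4\rho)-4\rho^2T .
\end{align*}
Finally, $w\le Z$.
\end{proof}

\noindent
{\bf Summing over trees.}
The events of a tree are distinct, so \eqref{moment} applies to them.

\begin{lemma}\label{l:sum}
$\E Z\le N$.
\end{lemma}
\begin{proof}
Root the events of a tree at the one adjacent to the origin.
For $r$ events there are at most $4^{r-1}$ shapes,
since a tour of the tree is a sequence of $2(r-1)$ moves up or down.
There are at most $ND^{r-1}$ ways to assign PEs to the vertices of a shape.
For each of them apply \eqref{moment}, integrating out the leaves first.
As $\int_{-\infty}^\infty\phi(|y|)\,dy\le6$,
the mean total weight for this assignment is at most $(6\mu)^r$. Thus
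\[
\E Z\le N\sum_{r\ge1}(24D\mu)^r=N.\qedhere
\]
\end{proof}

In particular $Z$ is almost surely finite, and so is the greatest length
$h$ of a chain (put $h=0$ if there is none).
By Lemma~\ref{l:chain} all outputs of iteration $h$ are true.
Iteration $h+1$ then generates the true history and changes no output.
If the loop stops earlier, all later iterations would repeat its last one.
In either case the step commits the true history.
In any unit of time, the number $g$ of iterations therefore satisfies
\begin{equation}\label{gbound}
g\le1+768D\rho^3\mu T+4\rho\log^+Z .
\end{equation}

\section{Efficiency}\label{s:eff}
We now let $N$ grow, under the following assumptions from \cite{LW}.
The temperature is bounded away from zero,
and $\lambda$ is bounded away from zero and infinity.
The ratios of the block sizes are bounded, and so is $D$.
It follows that $\rho$ is bounded.
Each PE performs an operation in bounded time.
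A synchronization, including the decision whether to stop,
takes time $O(\log N)$.
All PEs can send up to $x$ events to their neighbors, in parallel,
in time $O(x+\log N)$.
The further assumption $b=O(\log N)$ of \cite{LW} is not needed.

The step length is chosen in one of two ways,
where $\asymp$ means equality up to bounded factors.
\begin{enumerate}
\item[(a)] $mT\asymp\log N$. Nothing more is assumed.
\item[(b)] $bT\asymp\log N$. Here we assume that each class lists its
boundary atoms first, and that $m=O(b^2)$,
which is automatic if $G$ is square.\footnote{Let $G$ be $L\times L$.
For large $N$ a block has at most $L^2/2$ atoms.
A row or column that meets the block without lying inside it
contains one of its boundary atoms.
If no row or column lies inside, the block has at most $b^2$ atoms.
If, say, a row lies inside, then all columns meet the block and
at most half lie inside, so $b\ge L/2$. Either way $m\le2b^2$.}
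\end{enumerate}
Choice (a) is the hypothesis, of order $\log N$ events per PE,
under which \cite{LW} states its two estimates.
It includes the step $T=\log N/(\lambda b)$ of that paper whenever $m=O(b)$.
Choice (b) allows that step for blocks with a large interior.
Its list order costs $O(1)$ per flip if each class is kept in two arrays.

Let $f$ be the largest number of entries with $S\le\beta T$ in any stream.
By \eqref{speed}, no PE makes more than $f$ flips in any iteration.
Call a random variable $X\ge0$ \emph{small} if
$\Prob(X>z)\le e^{-z}/N$ for all $z\ge0$.
Constants below depend only on the bounds assumed above.

\begin{theorem}\label{t:f}
$f\le2\beta T+2\log N+Y$, where $Y$ is small.
\end{theorem}
\begin{proof}
Since $f$ is the maximum of $N$ Poisson variables of mean $\beta T$,
we have $\E e^f\le Ne^{(e-1)\beta T}$. Apply Markov's inequality.
\end{proof}

\begin{theorem}\label{t:g}
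Under the assumptions above, with choice (a) or (b),
$g\le C(\log N+X)$, where $C$ is a constant and $X$ is small.
\end{theorem}
\begin{proof}
The variable $X=\log^+(Z/N^2)$ is small,
by Lemma~\ref{l:sum} and Markov's inequality.
In case (a) we have $\mu T=\beta T=O(\log N)$,
and \eqref{gbound} finishes the proof.

In case (b) we use only some of the true events, so as to reduce $\mu$.
Cut each stream into groups of $b$ consecutive entries,
and \emph{tag} one entry of each group, uniformly and independently
of everything else.
Put $\eta=43\rho b/m$.
Call a true event \emph{near} if its $V$ is within $\eta$ of one of
the values $W(0),\ldots,W(9)$ of its PE just before the event.
Keep the events that are near or use a tagged entry.
It suffices to check \eqref{moment}, with $\mu=O(b)$,
and Lemma~\ref{l:chain} for the kept events.
The rest of Section~\ref{s:count} is then unchanged.

Any $k$ distinct entries are all tagged with probability at most $b^{-k}$.
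So, given the streams, $r$ distinct events are all kept with probability
at most $\prod_j(\mathbf 1\{x_j\text{ near}\}+1/b)$.
Given the past, an event is near with probability at most $20\eta$.
Compensation now gives \eqref{moment} with
$\mu=\beta(20\eta+1/b)=O(b)$.

For Lemma~\ref{l:chain}, note that $V$ can select a boundary atom only
if it is within $\rho b/m$ of one of the current $W(0),\ldots,W(9)$.
Hence true boundary flips are kept, and we may suppose that the flip
at time $t$ is made by the erroneous run.
Let it use the $r$th entry since time $s$.
If $r\ge2b$, one of these $r$ entries is tagged.
Its true event lies in $(s,x]$ and can replace $x$.

If $r<2b$, compare the states in which the two runs use this entry.
Each run has made fewer than $2b$ flips since $s$.
A flip changes the classes of at most five atoms,
and the input affects the classes of boundary atoms only.
So at most $21b$ atoms differ in class.
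Every sum $\sum_{j\le c}N_jp_j$ thus differs by at most $21b$,
while the full sum is at least $m/\rho$.
Hence every $W(c)$ differs by at most $42\rho b/m$, and $x$ is near.
\end{proof}

It remains to add up the costs.
In an iteration a PE undoes and processes $O(f)$ flips,
its own and its neighbors'.
It also exchanges and compares $O(f)$ events, and synchronizes twice.
The slowest PE therefore needs time $O(f+\log N)$,
which covers the waiting of the others.
With either choice of step, $\log N=O(\beta T)$.
By Theorems~\ref{t:f} and~\ref{t:g}, a step takes time at most
\begin{equation}\label{stepcost}
C'\,mT\log N\,(1+X)(1+Y).
\end{equation}
A small variable has mean at most $1/N$ and second moment at most $2/N$.
Hence $\E(X+Y+XY)\le4/N$, with no independence required.
This yields the main result.

\begin{theorem}\label{t:main}
Under the assumptions above, with choice (a) or (b),
synchronous relaxation almost surely produces the true history.
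Let $\tau(N,t)$ be the real time it uses to reach simulated time $t$.
There is a constant $B$ such that
\begin{equation}\label{main}
\tau(N,t)\le B\,m\,(t+T)\log N
\end{equation}
holds in expectation, and also with probability at least $1-4/N$.
For $t\ge T$, the mean number of correct events divided by
$\E\tau(N,t)$ is at least of order $N/\log N$;
that is, the efficiency is at least of order $1/\log N$.
\end{theorem}
\begin{proof}
Add \eqref{stepcost} over the $\lceil t/T\rceil$ steps to get
\[
\tau(N,t)\le C'm(t+T)\log N\,(1+\xi),
\]
where $\xi$ is the average of $X+Y+XY$ over the steps.
Since $\E\xi\le4/N$, we also have $\Prob(\xi>1)\le4/N$.
Both forms of \eqref{main} follow.
By \eqref{speed}, the mean number of true events up to time $t$
is at least $N\lambda mt/\rho$. Divide, using $t+T\le2t$.
\end{proof}

For bounded blocks and $t\ge T$, \eqref{main} is the inequality
$\tau(N,t)\le B(t+1)\log N$ displayed in \cite{LW}.
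That inequality has to be read in the mean or in probability,
since the number of events is unbounded.
It fails without a factor for the block size.
Square blocks of side about $\log N$ meet the assumptions of \cite{LW},
and each has of order $t\log^2N$ true events to execute.

It also fails for short runs, even if the step is cut short.
Take $t=1$, a square lattice, one atom per PE, Glauber's rule,
and synchronizations that take time $\log N$.
Fix $k$ and a row of $k$ atoms.
With a probability bounded below in terms of $k$,
the atoms around the row have $S_1>\beta$, so that they do not flip
by time $1$, and the $k$ atoms truly flip once each, from left to right.
Each of these flips changes the rate of the next atom.
So the time of the last is a nonconstant affine function of
the $S_1$ of the first.
Before iteration $k$ the output of the last atom does not depend
on that number, so almost surely $g\ge k$ on this event.
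Well separated rows give independent trials.
Hence $\tau(N,1)/\log N\to\infty$ in probability.

Finally, when $m/b\to\infty$ and $bT\asymp\log N$,
we have not proved the bound for every list order,
nor for lattices so elongated that $m\ne O(b^2)$.
Such systems attain efficiency of order at least $1/\log N$
with the shorter step (a).

\end{document}
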